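# Algorithmic Stability Beyond the Diameter: Wasserstein Generalization Bounds with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for unbounded losses on a metric probability space are usually stated through a subgaussian, subexponential or subweibull diameter. We show that, in the stability term, the diameter can be replaced by a quantity that tends to zero. Let the loss be $\gamma$-Lipschitz in each of the $n$ training examples and $L$-Lipschitz in the test example. Let $w_N$ be the expected Wasserstein distance between the data distribution and an empirical measure of $N$ points. With probability $1-\delta$, the generalization error is $O(\tau w_N)$ plus the usual sampling term, where $\tau=\min\{\gamma\log(1/\delta),L\}$ and $N=\lceil n\tau^2/L^2\rceil$. This improves the subweibull bound of Li, Zhu and Liu, and it can be polynomially smaller than the recent logarithm-free bounds for uniform stability. In expectation, the rate is optimal up to a logarithm on every space. On tori of every dimension, the bound is optimal up to constants for all moments of order at most $n$.

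## 1. Introduction

Learning theory seeks conditions under which the training error of an algorithm predicts its test error. Algorithmic stability is one such condition: the learned loss should change little when one training example is altered. Bousquet & Elisseeff (2002) derived high probability bounds from uniform stability, and Feldman & Vondrák (2019) and Bousquet et al. (2020) made them tight up to logarithms. Nguyen-Cung & Nguyen (2026a) removed the last factor $\log n$. Dewasurendra (2026) and Nguyen-Cung & Nguyen (2026b) showed that the resulting bound is optimal in the worst case over all learning problems.

These results concern bounded losses. Kontorovich (2014) treated unbounded ones by placing a metric on the examples and requiring the loss to be Lipschitz in every argument. His bound involves the subgaussian diameter of the space, which Maurer & Pontil (2021) weakened to a subexponential diameter. Li et al. (2024) allowed a subweibull diameter and reduced the factor $\sqrt n$ in these bounds to $\log n$. Moment assumptions on the stability are studied by Yuan & Li (2023) and Lei et al. (2026). In all these works, the stability term is at least the typical effect of replacing one example by an independent one.

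Here we go below that level. The idea is to reveal a coarse location for each example, and then to resample each example only near its location. Stability controls the local resampling, and the Lipschitz property in the test point controls the coarse locations.

We make three contributions. First, we prove a generalization bound in which the diameter is replaced by the Wasserstein rate at an explicit effective sample size. Its stability term has no factor $\log n$ and does not involve the tail index. Second, we prove lower bounds on every metric probability space, which show that this Wasserstein rate is the right parameter. Third, we determine the worst-case moments on tori. In dimension $D\ge3$, the stability term grows with the confidence as $\log^{1-2/D}(1/\delta)$.

Section 2.1 fixes notation and Section 2.2 gives two inequalities used later. Section 2.3 contains the main theorem, Section 2.4 the lower bounds, and Section 2.5 an application. The proofs are in the Appendix.

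## 2. Main Results

### 2.1. Preliminaries

Let $(\mathcal Z,d)$ be a complete separable metric space with a Borel probability measure $\mu$. The variables $Z,Z',Z_i,Z_i'$ are independent with law $\mu$, and $\epsilon_i$ are independent Rademacher signs. We assume $\mathbb E d(Z,Z')<\infty$.

Let $\mathrm{Lip}_1$ be the set of 1-Lipschitz functions on $\mathcal Z$. For a signed measure $\nu$ of total mass zero and finite first moment, put $\|\nu\|_*=\sup_{f\in \mathrm{Lip}_1}\int f\,d\nu$. By Kantorovich–Rubinstein duality, the distance in this norm between two probability measures is the least expected distance under a coupling. Write $\mu_s$ for the empirical measure of a sample $s$, and define

$$
w_N=\mathbb E\|\mu_{(Z_1,\dots,Z_N)}-\mu\|_*,\qquad \sigma_{n,p}=\frac1n\Big\|\sum_{i=1}^n\epsilon_i\,d(Z_i,Z_i')\Big\|_p .
$$

It is standard that $w_1=\mathbb E d(Z,Z')$, that $w_N$ decreases to $0$, and that $Nw_N$ is nondecreasing. The subweibull diameter is

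$$
\Delta_\alpha=\inf\{t>0:\mathbb E\exp((d(Z,Z')/t)^\alpha)\le2\}.
$$

For a function $f$ on $\{-1,1\}^n$, let $\partial_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on their subscripts.

### 2.2. Concentration Inequalities

The first inequality concerns a Rademacher sum whose coefficients depend on the signs.

**Theorem 2.1.** *Let $V_1,\dots,V_n:\{-1,1\}^n\to\mathbb R$ satisfy $|V_i|\le v_i$ and $|\partial_jV_i|\le h_j$ for all $i,j$. For every $p\ge1$,*

$$
\Big\|\sum_i\epsilon_iV_i(\epsilon)\Big\|_p\lesssim\Big\|\sum_i\epsilon_iv_i\Big\|_p+p\sum_jh_j .
$$

*Remark 2.2.* This is a variant of the inequalities of Nguyen-Cung & Nguyen (2026a;b), whose interaction term here would be $p\sqrt n(\sum_jh_j^2)^{1/2}$. We need the $\ell_1$ form because $w_N$ controls only first moments of distances. The reduction to a product is taken from their first paper, which then counts fixed points. We use the degree of a map instead, in the spirit of Gaussian change-of-variables arguments (Üstünel & Zakai, 2000; Chen et al., 2026).

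The second inequality says that a sum sampled from $N$ equally likely vectors grows at most like a square root after $N$ steps, in any norm.

**Lemma 2.3.** *Let $x_1,\dots,x_N$ be vectors in a normed space with $\sum_kx_k=0$. Let $Y_i$ be independent and uniform on $\{1,\dots,N\}$, and put $A_j=\mathbb E\|\sum_{i\le j}x_{Y_i}\|$. Then $A_n\lesssim\sqrt{n/N}\,A_N$ for all $n\ge N$.*

### 2.3. Wasserstein Bounds for Algorithmic Stability with Unbounded Losses

We identify an algorithm with the function $\ell(s,z)\ge0$, the loss at $z$ of the hypothesis trained on $s\in\mathcal Z^n$. Its generalization error is

$$
\mathrm{gen}(s)=\int\ell(s,z)\,d\mu(z)-\frac1n\sum_{i=1}^n\ell(s,s_i).
$$

The training sample is $S=(Z_1,\dots,Z_n)$.

**Definition 2.4.** For $\gamma,L>0$, an algorithm is *$(\gamma,L)$-Lipschitz stable* if, for all $s,s',z,z'$,

$$
|\ell(s,z)-\ell(s',z')|\le\gamma\sum_{i=1}^nd(s_i,s_i')+L\,d(z,z').
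$$

The case $L=\gamma$ is the total Lipschitz stability of Kontorovich (2014) and Li et al. (2024). Allowing $L>\gamma$ weakens their assumption. It is also needed in applications, since sensitivity to the test point usually does not decay with $n$. We do not assume that the algorithm is symmetric.

**Lemma 2.5.** *For a $(\gamma,L)$-Lipschitz stable algorithm, every integer $1\le N\le n$ and every $p\ge1$,*

$$
|\mathbb E\,\mathrm{gen}(S)|\lesssim\big(\gamma+L\sqrt{N/n}\big)w_N,
$$

$$
\|\mathrm{gen}(S)\|_p\lesssim\big(p\gamma+L\sqrt{N/n}\big)w_N+(L+p\gamma)\sigma_{n,p}.
$$

Balancing the two coefficients of $w_N$ gives the main result.

**Theorem 2.6.** *Let the algorithm be $(\gamma,L)$-Lipschitz stable. For $p\ge1$, put*

$$
\tau=\min\{p\gamma,L\},\qquad N=\lceil n\tau^2/L^2\rceil .
$$

*Then*

$$
\|\mathrm{gen}(S)\|_p\lesssim\tau\,w_N+L\,\sigma_{n,p}.\tag{1}
$$

*In particular, let $\Delta_\alpha<\infty$, $0<\delta<e^{-2}$ and $p=\log(1/\delta)$. With probability at least $1-\delta$,*

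$$
|\mathrm{gen}(S)|\le C\tau\,w_N+C_\alpha L\Delta_\alpha\Big(\sqrt{\frac pn}+\frac{p^{1/\alpha}}{n^{\min\{1,1/\alpha\}}}\Big),\tag{2}
$$

*where $C$ is universal and $C_\alpha$ depends only on $\alpha$.*

*Remark 2.7.* For $L=\gamma$ and $\alpha\le1$, Theorem 2.17 of Li et al. (2024) has the same last term as (2). Its stability term has order

$$
\gamma\Delta_\alpha\big(p\log n+p^{1/\alpha+1/2}\big),
$$

and their argument gives the same stability term when $L>\gamma$. Ours is at most $p\gamma w_N$, with $w_N\le w_1\lesssim_\alpha\Delta_\alpha$. Thus both $\log n$ and $p^{1/\alpha+1/2}$ disappear, and the diameter is replaced by a quantity that vanishes as $N\to\infty$. The comparison for $\alpha>1$ is similar. Inequality (1) needs only a finite $p$-th moment.

When $p\gamma\ge L$, which includes $L=\gamma$, our upper bound follows directly from duality, and Theorem 2.10 shows that duality loses only a constant. The substance of Theorem 2.6 is in the range $p\gamma<L$.

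*Remark 2.8.* On a space of diameter one, the bound of Nguyen-Cung & Nguyen (2026a) is $p\gamma+L\sqrt{p/n}$. It follows from (1) because $w_N\le1$. Although that bound is optimal over all learning problems, (1) shows that its stability term is not attained on any fixed separable space. Indeed, for fixed $p$ and $\Delta_\alpha<\infty$,

$$
\|\mathrm{gen}(S)\|_p=o(\gamma)\quad\text{whenever}\quad \gamma\sqrt n/L\to\infty .
$$

In $\mathbb R^D$ with $D\ge3$, Lemma A.4 makes the gain polynomial:

$$
\tau w_N\lesssim_{D,\alpha}\Delta_\alpha\,\tau^{1-2/D}(L^2/n)^{1/D}.\tag{3}
$$

For $L/\sqrt n\ll p\gamma\ll L$, this is of smaller order than both the stability rate $p\gamma$ and the uniform convergence rate $Ln^{-1/D}$.

*Remark 2.9.* Partitions of the example space are central to the robustness bounds of Xu & Mannor (2012) and the transport bounds of Hou et al. (2023). There the regularity of the loss in the test point controls the error inside a cell. Here a cell of radius $r$ costs $p\gamma r$ instead of $Lr$, apart from the sampling term.

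### 2.4. Lower Bounds

Every $(\gamma,L)$-Lipschitz stable algorithm satisfies $|\mathrm{gen}(s)|\le L\|\mu_s-\mu\|_*$. Under total Lipschitz stability this is tight up to a constant, for all samples at once.

**Theorem 2.10.** *For every $(\mathcal Z,d,\mu)$ and $n$, there is a symmetric $(5,1)$-Lipschitz stable algorithm with $\mathrm{gen}(s)=\|\mu_s-\mu\|_*$ for all $s\in\mathcal Z^n$. Consequently, some $\gamma$-totally Lipschitz stable algorithm has $\mathrm{gen}(s)=\frac\gamma5\|\mu_s-\mu\|_*$ for all $s$.*

For smaller $\gamma$, the effective sample size in Theorem 2.6 is correct up to a logarithm.

**Theorem 2.11.** *Let $L/\sqrt n\le\gamma\le L$ and $N=\lceil n\gamma^2/L^2\rceil$. On every $(\mathcal Z,d,\mu)$,*

$$
\frac{\gamma}{80}\,w_{\lceil N\log(2n)\rceil}\le\sup\mathbb E\,\mathrm{gen}(S)\lesssim\gamma\,w_N,
$$

*where the supremum is over symmetric $(\gamma,L)$-Lipschitz stable algorithms.*

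Since $Nw_N$ is nondecreasing, the two sides differ by a factor $O(\log 2n)$ at most. On tori there is no such loss, and the dependence on $p$ is also exact.

**Theorem 2.12.** *Let $\mu$ be uniform on $\mathbb R^D/\mathbb Z^D$ with the geodesic distance. Let $0<\gamma\le L$ and $1\le p\le n$, and take $N$ as in Theorem 2.6. Over symmetric $(\gamma,L)$-Lipschitz stable algorithms,*

$$
\sup\|\mathrm{gen}(S)\|_p\asymp_D\frac L{\sqrt n}\big(\sqrt p+\kappa_D(N)\big),\qquad
\kappa_D(N)=\begin{cases}1,&D=1,\\ \sqrt{\log(2N)},&D=2,\\ N^{1/2-1/D},&D\ge3.\end{cases}
$$

*Remark 2.13.* Theorem 2.10 uses the lattice structure of optimal dual potentials, familiar from assignment games (Shapley & Shubik, 1971). For $D=2$, we adapt the Lipschitz truncation by which Ambrosio et al. (2019) reprove the matching lower bound of Ajtai et al. (1984). For $D\ge3$, we use random ball partitions (Charikar et al., 1998). The idea of obtaining a factor $p$ from a rare event on which one candidate wins by a large margin appears in Dewasurendra (2026).

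### 2.5. Application to Subsampled Nearest-neighbor Regression

Let $\mathcal Z=\mathbb R^{D-1}\times\mathbb R$ with $d((x,y),(x',y'))=|x-x'|+|y-y'|$, and fix $\lambda\ge1$. For $I\subset\{1,\dots,n\}$, consider the Lipschitz extension rule (von Luxburg & Bousquet, 2004)

$$
f_I(x)=\tfrac12\min_{i\in I}\big(y_i+\lambda|x-x_i|\big)+\tfrac12\max_{i\in I}\big(y_i-\lambda|x-x_i|\big).
$$

The algorithm averages $f_I$ over all sets of size $b$ and incurs the absolute loss. Each $f_I$ is $\lambda$-Lipschitz. Moving example $i$ by a distance $t$ changes $f_I$ by at most $\lambda t$, and only when $i\in I$. The algorithm is therefore $(\lambda b/n,\lambda)$-Lipschitz stable.

Let $D\ge3$, $\alpha\le1$ and $p=\log(1/\delta)>2$. By (2) and (3), with probability at least $1-\delta$,

$$
|\mathrm{gen}(S)|\lesssim_{D,\alpha}\lambda\Delta_\alpha\Big[\Big(\frac{pb}n\Big)^{1-2/D}n^{-1/D}+\sqrt{\frac pn}+\frac{p^{1/\alpha}}n\Big].
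$$

For $D=4$, $b=n^{3/4}$ and fixed $\delta$, the rate is $n^{-3/8}$. Even for bounded data, the logarithm-free stability bound and uniform convergence over Lipschitz losses each give only $n^{-1/4}$.

## 3. Conclusions

The generalization error of Lipschitz stable algorithms is governed by the Wasserstein rate at the effective sample size $n\tau^2/L^2$. The subweibull diameter is needed only for the sampling term. Two questions remain open on general spaces: whether the logarithm in Theorem 2.11 can be removed, and what the exact dependence on the confidence is when $p\gamma<L$.

## A. Auxiliary Lemmas

**Lemma A.1** (Li et al., 2024, Lemmas B.2 and B.3). *Let $X_1,\dots,X_n$ be independent, with an independent copy $X'$. Suppose that replacing $X_i$ by $X_i'$ changes $f(X)$ by at most $H_i(X_i,X_i')$. Then, for $p\ge1$,*

$$
\|f(X)-\mathbb Ef(X)\|_p\le\Big\|\sum_i\epsilon_iH_i(X_i,X_i')\Big\|_p .
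$$

*Moreover, $\sigma_{n,p}\lesssim_\alpha\Delta_\alpha\big(\sqrt{p/n}+p^{1/\alpha}n^{-\min\{1,1/\alpha\}}\big)$ for $p\ge2$.*

**Lemma A.2** (Hitczenko, 1993). *For $v_1\ge\dots\ge v_n\ge0$ and $p\ge2$,*

$$
\Big\|\sum_i\epsilon_iv_i\Big\|_p\asymp\sum_{i\le p}v_i+\sqrt p\Big(\sum_{i>p}v_i^2\Big)^{1/2}.
$$

**Lemma A.3** (Ledoux & Talagrand, 1991, Lemma 4.6). *Let $(\eta_k)$ and $(\xi_k)$ be sequences of independent symmetric real variables. Suppose $K\ge1$ and $\mathbb P(|\eta_k|>u)\le K\,\mathbb P(|\xi_k|>u)$ for all $k$ and $u>0$. Then $\mathbb E\|\sum_k\eta_kx_k\|\le K\,\mathbb E\|\sum_k\xi_kx_k\|$ for finitely many vectors $x_k$ in any normed space.*

**Lemma A.4** (Fournier & Guillin, 2015, Theorem 1; Ajtai et al., 1984). *On $\mathbb R^D$ with $D\ge3$, we have $w_N\lesssim_D\|d(Z,Z')\|_3N^{-1/D}$. For the uniform measure on the unit cube, and hence on the torus, $w_N\lesssim_D\kappa_D(N)/\sqrt N$ for all $D\ge1$.*

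## B. Proofs of Section 2.2

**Lemma B.1.** *Let $a_i:\{-1,1\}^n\to[-1,1]$ satisfy $\partial_ia_i=0$ and $|\partial_ja_i|\le h_j$, where $\sum_jh_j\le1/2$. Then $\mathbb E\prod_i(1+\epsilon_ia_i(\epsilon))\le2$.*

*Proof.* Fix the numbers $h_j$, and let $K\le2^n$ be the supremum of the expectation over all admissible families $(a_i)$. Extend each $a_i$ multilinearly to $[-1,1]^n$. The bounds persist, with $\partial_j$ now the partial derivative.

Split $[0,1]$ into consecutive quarters $I_1,\dots,I_4$. Choose smooth 1-periodic functions $\xi$ and $\omega\ge0$ as follows.

- The function $\xi$ equals $1$ on $I_1$ and $-1$ on $I_3$, and is monotone on $I_2$ and on $I_4$.
- The function $\omega$ vanishes on $I_2\cup I_4$ and has integral $1/2$ on each of $I_1$ and $I_3$.

Then $\eta(t)=\int_0^t\omega\xi$ is periodic, equals $1/2$ on $I_2$, and vanishes on $I_4$. Hence $\int_0^1|\eta\xi'|=1$. Define

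$$
T_i(y)=\int_0^{y_i}\omega+\eta(y_i)\,a_i(\xi(y_1),\dots,\xi(y_n)).
$$

The map $T(y)-y$ is $\mathbb Z^n$-periodic. So $T$ induces a map of the torus homotopic to the identity, and $\int_{[0,1]^n}\det DT=1$. Writing $\xi_i=\xi(y_i)$, and likewise for the other functions,

$$
(DT)_{ij}=\mathbf 1_{i=j}\,\omega_i(1+\xi_ia_i)+\eta_i(\partial_ja_i)\xi_j'.
$$

Expanding in principal minors gives

$$
1=\sum_{J\subset\{1,\dots,n\}}\int_{[0,1]^n}\det(\partial_ja_i)_{i,j\in J}\prod_{j\in J}\eta_j\xi_j'\prod_{i\notin J}\omega_i(1+\xi_ia_i)\,dy .
$$

Under the density $\omega$, the variable $\xi$ is a Rademacher sign. Thus the term $J=\emptyset$ is the expectation to be bounded. Terms with $|J|=1$ vanish.

For $|J|\ge2$, the determinant is at most $|J|!\prod_{j\in J}h_j$ in absolute value, and the last product is nonnegative. For fixed $(y_j)_{j\in J}$, the integral of that product over the other variables is at most $K$. Indeed, freezing the coordinates in $J$ and replacing $a_j$ by $0$ for $j\in J$ gives an admissible family. Therefore

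$$
K\le1+K\sum_{|J|\ge2}|J|!\prod_{j\in J}h_j\le1+K\sum_{k\ge2}\Big(\sum_jh_j\Big)^k\le1+K/2 .\qquad\square
$$

*Proof of Theorem 2.1.* By Khintchine's inequality we may assume $p\ge2$. Put $H=\sum_jh_j$. Write $V_i=\bar V_i+x_i\partial_iV_i$, where $\bar V_i$ is the average over $x_i$. Replacing every $V_i$ by $\bar V_i$ changes the sum by at most $H$ and preserves the hypotheses. So assume $\partial_iV_i=0$.

Order the $v_i$ decreasingly, and let $B$ be the right side of Lemma A.2. We may assume $B>0$. The terms with $i\le p$ contribute at most $B$. Let $F=\sum_{i>p}\epsilon_iV_i$ and $t=p/(4B+2pH)$. For $i>p$ we have $v_i\le2B/p$, so $tv_i\le1/2$. Also $t^2\sum_{i>p}v_i^2\le p/16$ and $tH\le1/2$.

Use $e^{u-u^2}\le1+u$ for $|u|\le1/2$, and apply Lemma B.1 to $a_i=\pm tV_i\mathbf 1_{i>p}$. This gives $\mathbb Ee^{\pm tF}\le2e^{p/16}$. Since $|u|^p\le(p/e)^pe^{|u|}$,

$$
\|F\|_p\le4^{1/p}e^{1/16-1}\,p/t\le4B+2pH .
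$$

Lemma A.2 finishes the proof. $\square$

*Proof of Lemma 2.3.* The sequence $A_j$ is nondecreasing and subadditive. Let $\xi_1^t,\dots,\xi_N^t$ be independent, each a difference of two independent Poisson variables of mean $t$. Put $B(t)=\mathbb E\|\sum_k\xi_k^tx_k\|$. If $M$ is Poisson with mean $Nt$, then Poisson splitting and symmetrization give

$$
\mathbb EA_M\le B(t)\le2\,\mathbb EA_M .
$$

For $t=n/N$ we have $\mathbb P(M\ge n)\ge1/2$, so $A_n\le2B(n/N)$. For $t=1$ we get $B(1)\le2\,\mathbb E\lceil M/N\rceil A_N\le4A_N$. It remains to show that $B(t)\lesssim\sqrt t\,B(1)$ for $t\ge1$.

For $\lambda\ge0$, comparison of power series gives

$$
\log\mathbb Ee^{\lambda\xi_k^t/\sqrt t}=2t\big(\cosh(\lambda/\sqrt t)-1\big)\le2(\cosh\lambda-1)\le e^\lambda .
$$

Hence $\mathbb P(|\xi_k^t|>v\sqrt t)\le2(e/v)^v$ for $v\ge1$. On the other hand, for $u>0$ and $j=\lfloor u\rfloor+1$,

$$
\mathbb P(|\xi_k^1|>u)\ge2e^{-2}/j!\ge2e^{-2}j^{-j}.
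$$

If $u\ge1$, then $v=6u\ge3j$, so $(e/v)^v\le j^{-j}$. Thus

$$
\mathbb P(|\xi_k^t|>6u\sqrt t)\le e^2\,\mathbb P(|\xi_k^1|>u).
$$

This also holds for $u<1$, where the right side exceeds one. Lemma A.3 gives $B(t)\le6e^2\sqrt t\,B(1)$. $\square$

## C. Proofs of Section 2.3

*Proof of Lemma 2.5.* Choose $c=(c_1,\dots,c_N)$ with $\|\mu_c-\mu\|_*\le w_N$. An optimal coupling of $\mu_c$ and $\mu$ gives probability measures $\nu_k$ with

$$
\mu=\frac1N\sum_k\nu_k,\qquad\frac1N\sum_k\int d(z,c_k)\,d\nu_k(z)\le w_N .
$$

Generate independent triples $(Y_i,Z_i,\tilde Z_i)$ as follows. The label $Y_i$ is uniform on $\{1,\dots,N\}$, and given $Y_i$, the points $Z_i,\tilde Z_i$ are independent with law $\nu_{Y_i}$. Both points have marginal law $\mu$. The distance $\rho_i=d(Z_i,\tilde Z_i)$ satisfies $\mathbb E\rho_i\le2w_N$. Let $(Y_i',Z_i')_i$ be a copy of $(Y_i,Z_i)_i$, independent of all the triples.

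With $Q=\sum_i[\ell(S,\tilde Z_i)-\ell(S,Z_i)]$, we have

$$
n\,\mathrm{gen}(S)=\sum_i\int\ell(S,\cdot)\,d(\mu-\nu_{Y_i})+\mathbb E[Q\mid S,Y].\tag{4}
$$

*The coarse term.* The first term of (4) is at most $LT$ in absolute value, where $T=\|\sum_i(\nu_{Y_i}-\mu)\|_*$. Apply Lemma 2.3 to $x_k=\nu_k-\mu$. Conditional Jensen's inequality gives $A_N\le Nw_N$, so

$$
\mathbb ET\lesssim\sqrt{nN}\,w_N .\tag{5}
$$

Replacing $Y_i$ by $Y_i'$ changes $T$ by at most

$$
\|\nu_{Y_i}-\nu_{Y_i'}\|_*\le\mathbb E[d(Z_i,Z_i')\mid Y_i,Y_i'].
$$

By Lemma A.1 and Jensen's inequality,

$$
\|T-\mathbb ET\|_p\le n\sigma_{n,p}.\tag{6}
$$

*The local term.* For $x\in\{-1,1\}^n$, let $S^x$ have $i$-th entry $Z_i$ if $x_i=1$ and $\tilde Z_i$ otherwise. Put

$$
V_i(x)=\ell(S^x,\tilde Z_i)-\ell(S^x,Z_i).
$$

The pairs $(Z_i,\tilde Z_i)$ are independent and each is exchangeable, so $Q$ has the law of $\sum_i\epsilon_iV_i(\epsilon)$. Stability gives $|V_i|\le L\rho_i$ and $|\partial_jV_i|\le\gamma\rho_j$. In particular,

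$$
|\mathbb EQ|=\Big|\sum_i\mathbb E\,\partial_iV_i\Big|\le2n\gamma w_N .
$$

Together with (4) and (5), this proves the first claim.

Next apply Theorem 2.1 conditionally on the pairs, and symmetrize $\sum_i(\rho_i-\mathbb E\rho_i)$:

$$
\|Q\|_p\lesssim L\Big\|\sum_i\epsilon_i\rho_i\Big\|_p+p\gamma\Big\|\sum_i\rho_i\Big\|_p\lesssim(L+p\gamma)\Big\|\sum_i\epsilon_i\rho_i\Big\|_p+np\gamma w_N .
$$

We have $\rho_i\le d(Z_i,Z_i')+d(\tilde Z_i,Z_i')$, and both pairs on the right have law $\mu\otimes\mu$. The contraction principle for Rademacher sums gives $\|\sum_i\epsilon_i\rho_i\|_p\le2n\sigma_{n,p}$. Combining this with (4)–(6) proves the second claim. $\square$

*Proof of Theorem 2.6.* If $p\gamma\ge L$, then $\tau=L$ and $N=n$. Since $|\mathrm{gen}(S)|\le L\|\mu_S-\mu\|_*$, Lemma A.1 gives $\|\mathrm{gen}(S)\|_p\le L(w_n+\sigma_{n,p})$.

If $p\gamma<L$, apply Lemma 2.5 and use $L\sqrt{N/n}\le\tau+L/\sqrt n$. The extra term is absorbed because

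$$
w_N/\sqrt n\le w_1/\sqrt n\lesssim\sigma_{n,1}\le\sigma_{n,p}
$$

by Jensen's and Khintchine's inequalities. This proves (1). Finally, (2) follows from Lemma A.1 and $\mathbb P(|X|>e\|X\|_p)\le e^{-p}$. $\square$

## D. Proofs of Section 2.4

*Proof of Theorem 2.10.* Fix $o\in\mathcal Z$. Let $J_s(f)=\int f\,d(\mu-\mu_s)$, and let $\mathcal M_s$ be the set of its maximizers in $\mathrm{Lip}_1$. This set is nonempty: a maximizing sequence vanishing at $o$ has a pointwise convergent subsequence, dominated by $d(\cdot,o)$. It is closed under adding constants. It is also closed under pointwise maxima, because $J_s(f\vee g)+J_s(f\wedge g)=J_s(f)+J_s(g)$. Define

$$
\phi_s(z)=\sup_{f\in\mathcal M_s}\big(f(z)-f(o)\big).
$$

By separability, $\phi_s$ is the limit of an increasing sequence of maximizers vanishing at $o$. Hence $\phi_s\in\mathcal M_s$.

Let $s'$ arise from $s$ by moving one point from $a$ to $a'$, and put $t=d(a,a')$. Take $f\in\mathcal M_s$ and $g\in\mathcal M_{s'}$. Let $[u,v]$ be the interval with endpoints $(g-f)(a)$ and $(g-f)(a')$, so that $v-u\le2t$. The functions

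$$
h=\min\{f+v,\max\{g,f+u\}\},\qquad\tilde h=\max\{g-v,\min\{f,g-u\}\}
$$

are 1-Lipschitz and satisfy $h+\tilde h=f+g$. Moreover $h=g$ at $a$ and at $a'$. Therefore

$$
J_{s'}(h-g)=J_s(h-g)=J_s(f-\tilde h)\ge0,
$$

so $h\in\mathcal M_{s'}$. Since $u\le h-f\le v$, we get $f(z)-f(o)\le\phi_{s'}(z)+2t$. Taking the supremum over $f$ and then exchanging $s$ and $s'$ gives $\|\phi_s-\phi_{s'}\|_\infty\le2t$.

Now set $\ell(s,z)=(\phi_s(z)-\min_i\phi_s(s_i))_+$. This is symmetric in $s$, nonnegative and 1-Lipschitz in $z$. Under the move above, the minimum changes by at most $3t$, so $\ell$ changes by at most $5t$. Taking the positive part does not alter the values at sample points and cannot decrease the $\mu$-integral. Thus $\ell(s,\cdot)\in\mathcal M_s$, which is the first claim. For the second, multiply $\ell$ by $\gamma/5$. $\square$

*Proof of Theorem 2.11.* The upper bound follows from Lemma 2.5, since $N\le2n\gamma^2/L^2$.

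For the lower bound, put $m=\lceil N\log(2n)\rceil$. If $m>n$, Theorem 2.10 suffices, so assume $m\le n$. Let $r=\mathbb E\min_{i\le n}d(Z,Z_i)$. The loss $\gamma\min_id(z,s_i)$ is admissible and has expected error $\gamma r$. We may therefore assume $r\le w_m/48$.

Split the first $km$ examples into $k=\lfloor n/m\rfloor$ blocks $B_1,\dots,B_k$ of size $m$, and note that $km\ge n/2$. Let $\varphi$ be the $(5,1)$-stable loss of Theorem 2.10 for sample size $m$. Put $\bar\varphi(z)=\mathbb E\varphi(B_1,z)$, $g=\gamma/10$ and

$$
\Psi_S(z)=g\sum_{j=1}^k\big(\varphi(B_j,z)-\bar\varphi(z)\big).
$$

Draw anchors $c_1,\dots,c_n$ from $\mu$, independently of each other and of everything else. Define

$$
u(S,z)=\min_l\{\Psi_S(c_l)+L\,d(z,c_l)\},\qquad\ell(S,z)=u(S,z)-\min_l\Psi_S(c_l).
$$

For fixed anchors, $\ell$ is nonnegative and $(\gamma,L)$-Lipschitz stable, and it has the same generalization error as $u$.

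Let $S^i$ be $S$ with its $i$-th entry replaced by the test point $Z$. Let $c^*$ be the first anchor attaining $u(S,Z)$. Since $\Psi_S-\Psi_{S^i}$ is $2g$-Lipschitz,

$$
u(S,Z)-u(S^i,Z)\ge(\Psi_S-\Psi_{S^i})(c^*)\ge(\Psi_S-\Psi_{S^i})(Z)-2g\,d(Z,c^*).
$$

By Theorem 2.10, the expectations of $(\Psi_S-\Psi_{S^i})(Z)$ sum to $gmw_m$ over each block. They vanish for $i>km$. Averaging over $i$ gives

$$
\mathbb E\,\mathrm{gen}(S)\ge g\big(w_m/2-2\,\mathbb Ed(Z,c^*)\big).\tag{7}
$$

Call an anchor $c$ bad if $|\Psi_S(c)-\Psi_S(Z)|>\frac L2d(Z,c)$. Given $Z$ and the anchors, this difference is a sum of $k$ independent centered variables, each with range at most $2g\,d(Z,c)$. Also $k\le L^2/(\gamma^2\log 2n)$. By Hoeffding's inequality, each anchor is bad with conditional probability at most

$$
2\exp\big(-L^2/(8kg^2)\big)\le2(2n)^{-12}.
$$

If no anchor is bad, comparing $c^*$ with the nearest anchor gives $d(Z,c^*)\le3\min_ld(Z,c_l)$. In every case $d(Z,c^*)\le\sum_ld(Z,c_l)$, whose mean is $nw_1\le n^2w_m$. Hence

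$$
\mathbb Ed(Z,c^*)\le3r+2n^3(2n)^{-12}w_m\le\frac{w_m}{16}+\frac{w_m}8 .
$$

By (7), $\mathbb E\,\mathrm{gen}(S)\ge gw_m/8=\gamma w_m/80$. Fix anchors for which this holds, and average $\ell$ over all permutations of the sample. The result is symmetric, is still admissible, and has the same expected error. $\square$

*Proof of Theorem 2.12.* Constants in this proof may depend on $D$. The upper bound follows from (1), Lemma A.4, $\tau\le L\sqrt{N/n}$ and $\sigma_{n,p}\lesssim\sqrt{p/n}$.

For the sampling term, take $\ell(s,z)=\frac L{2\pi}(1+\sin2\pi z_1)$, where $z_1$ is the first coordinate of $z$. Its error is an average of independent symmetric variables. By Jensen's inequality, Lemma A.2 and, for $p<2$, Khintchine's inequality,

$$
\|\mathrm{gen}(S)\|_p\gtrsim\frac Ln\Big\|\sum_i\epsilon_i\Big\|_p\gtrsim L\sqrt{p/n}.
$$

This settles $D=1$.

*The case $D=2$.* Put $m=\lceil n\gamma^2/L^2\rceil\le n$. Since $\log(2N)\lesssim p+\log m$, it suffices to obtain expected error $\gtrsim L\sqrt{\log m/n}$ when $m\ge2$. In that case $m\le2n\gamma^2/L^2$.

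Let $P$ be convolution with the heat kernel whose Fourier multiplier is $e^{-|\xi|^2/m}$, and let

$$
G(z)=\sum_{\xi\in\mathbb Z^2\setminus\{0\}}\frac{e^{-|\xi|^2/m}}{4\pi^2|\xi|^2}e^{2\pi i\xi\cdot z}.
$$

Summing the series gives $\|\nabla G\|_\infty\lesssim\sqrt m$, and Parseval's identity gives $v:=\int|\nabla G|^2\asymp\log m$. Put $u(z)=(nv)^{-1/2}\sum_iG(z-Z_i)$. For each $z$,

$$
\mathbb E|\nabla u(z)|^2=1,\qquad\mathbb E|\nabla u(z)|^4\le3+\frac{\|\nabla G\|_\infty^2}{nv}\lesssim1 .
$$

For a constant $K$, let $\tilde u(z)=\min_y\{u(y)+Kd(z,y)\}$ and $E=\{\tilde u\ne u\}$. If $z\in E$, then $u(z)-u(y)>Kd(z,y)$ for some $y$. By Morrey's inequality for the periodic lift, the average of $|\nabla u|^4$ over the disc of radius $2d(z,y)$ about $z$ is $\gtrsim K^4$. The weak type inequality for the Hardy–Littlewood maximal function then gives $\mathbb E\mu(E)\lesssim K^{-4}$.

Almost everywhere $|\nabla\tilde u|\le K$, and $\nabla\tilde u=\nabla u$ almost everywhere off $E$. By Hölder's inequality,

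$$
\mathbb E\int\nabla\tilde u\cdot\nabla u\ge1-\mathbb E\int_E\big(|\nabla u|^2+K|\nabla u|\big)\ge1-O(K^{-2}).
$$

Fix $K$ so that the right side is at least $1/2$.

Set $\ell(S,z)=cL(\max P\tilde u-P\tilde u(z))$. This is $cKL$-Lipschitz in $z$. The map $u\mapsto P\tilde u$ does not increase sup-norm distances, so the constant in each training example is at most

$$
2cL\|\nabla G\|_\infty/\sqrt{nv}\lesssim c\gamma .
$$

Thus $\ell$ is admissible for a small constant $c$. For Lipschitz $f$, integration by parts gives $\int\nabla f\cdot\nabla G(\cdot-y)=Pf(y)-\int f$. Therefore

$$
\mathbb E\,\mathrm{gen}(S)=cL\sqrt{v/n}\;\mathbb E\int\nabla\tilde u\cdot\nabla u\gtrsim L\sqrt{\log m/n}.
$$

*The case $D\ge3$.* If $N\le2^{D+1}p$, the sampling term suffices. Otherwise put $M=\lfloor N^{1/D}\rfloor^D$ and $r=M^{-1/D}$. Then $M\asymp N$, $2p\le M\le n$ and $M\le2n\tau^2/L^2$.

Divide the torus into $M$ cubes of side $r$. In cube $k$, choose two disjoint open balls of radius $r/4$ with centers $z_k^\pm$, and put

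$$
b_k(z)=\big(r/4-d(z,z_k^+)\big)_+-\big(r/4-d(z,z_k^-)\big)_+ .
$$

For $\theta\in[-1,1]^M$, the function $\langle\theta,b(\cdot)\rangle$ is 1-Lipschitz, has mean zero, and is bounded by $r$. Hence $X(s)=\sum_ib(s_i)$ is 1-Lipschitz in each example as a map into $(\mathbb R^M,|\cdot|_1)$.

Put $a=r\sqrt{n/M}$. We have $\mathbb EX_k^2\asymp a^2$, and $\mathbb EX_k^4\lesssim a^4$ because $M\le n$. It follows that $\mathbb E|X|_1\gtrsim Ma$ and $\mathbb E|X|_1^2\lesssim M^2a^2$. By the Paley–Zygmund inequality, there are constants $c_0,c_1\in(0,1)$ such that

$$
\mathbb P(|X|_1\ge3R)\ge c_0,\qquad R:=c_1Ma .
$$

Let $t=pR/M$. Draw $U_1,U_2,\dots$ independently and uniformly from a box containing the $R$-neighborhood of the range of $X$. Define

$$
F_j=\{x:|x-U_j|_1\le R-t,\ \ |x-U_l|_1>R\text{ for all }l<j\}.
$$

Distinct sets $F_j$ are at distance at least $t$. A point $x$ in the range of $X$ lies in their union exactly when the first $U_j$ within distance $R$ of $x$ is within distance $R-t$. This has probability $(1-p/M)^M\ge e^{-2p}$. By Fubini's theorem, we can fix the $U_j$ so that

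$$
\mathbb P\Big(X\in\bigcup_jF_j,\ |X|_1\ge3R\Big)\ge c_0e^{-2p}.\tag{8}
$$

On $F_j$, let $\theta(x)$ be the vector of signs of $U_j$. Each coordinate of $\theta$ is $(2/t)$-Lipschitz on the union. Extend it to $\mathbb R^M$ with the same constant by McShane's theorem, and truncate to $[-1,1]$. Set

$$
\ell(s,z)=\frac{c_1L}3\big(r-\langle\theta(X(s)),b(z)\rangle\big).
$$

This loss is symmetric in $s$, nonnegative and $L$-Lipschitz in $z$. Its constant in each training example is at most

$$
\frac{c_1L}3\cdot\frac{2r}t=\frac{2L}{3p}\sqrt{\frac Mn}\le\frac\tau p\le\gamma .
$$

On the event in (8), with $X\in F_j$,

$$
\langle\theta(X),X\rangle\ge|U_j|_1-R\ge|X|_1-2R\ge R .
$$

Since $\mathrm{gen}(S)=\frac{c_1L}{3n}\langle\theta(X),X\rangle$, we conclude that

$$
\|\mathrm{gen}(S)\|_p\ge c_0e^{-2}\,\frac{c_1LR}{3n}\asymp\frac L{\sqrt n}N^{1/2-1/D}.\qquad\square
$$
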